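# Sharp sample complexity of the simplified training objective for denoising diffusion probabilistic models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Denoising diffusion probabilistic models (DDPMs) are usually trained with the simplified noise-prediction objective, which gives little weight to low noise levels. We determine what this costs in total variation. The objective is minimized on $N$ data points in $\mathbb R^d$, $d\ge2$, over $M\ge4$ score estimates of linear growth, one of which is exact. The data have second moment and Fisher information $O(d)$. The worst-case error is of order $(d\log M/N)^{1/4}$ when the noise variances are comparable, and of order $(\sqrt d\log M/N)^{1/3}$ when they are proportional to the step index, provided these quantities are at most one. Likelihood weighting gives $(\log M/N)^{1/2}$. The lower bounds assume $\log_2M\le d$ or $d\ge C\log N$, and hold for every sampler that receives only the trained score. The upper bounds hold for the DDPM sampler with a logarithmic horizon and sufficiently many steps. We also show that the fourth-root score term in Nakano's convergence bound has the optimal powers of the dimension and of the error, when the error is measured by the simplified objective.

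**Key words:** Denoising diffusion probabilistic model, loss weighting, sample complexity, lower bounds, total variation distance.

**AMS MSC 2020:** 62C20, 62G07, 65C30

## 1 Introduction

A denoising diffusion probabilistic model learns to predict the noise added to its training data, and generates samples by removing the predicted noise step by step. Ho, Jain and Abbeel [8] train the predictor with the *simplified objective*, the unweighted average of the squared prediction errors over the $n$ steps.

Nakano [15] analyzes the discrete-time sampler, run to its last step, under a linear growth condition on the estimated score. His total variation bound depends on the averaged score-matching error $L$ through $(dL)^{1/4}$. Since Girsanov's theorem gives $\sqrt L$ with no dimension factor, both the growth condition and the fourth root look like artifacts of the proof.

However, $L$ is not the excess value of the simplified objective. The two have the same unconstrained minimizer, but the simplified objective multiplies the score error at each step by the accumulated noise variance. At low noise levels it hardly constrains the score, and the growth condition has to do so instead. We show that for this objective the fourth root is the correct order, and that training really produces errors of this size.

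We consider minimization over $M$ candidate scores, including the exact one, from $N$ data points. Under the conditions of Section 2.2 the worst-case orders are as follows.

| Objective and noise schedule | Total variation error | Data needed for error $\delta$ |
|---|---|---|
| Likelihood weighting | $(\log M/N)^{1/2}$ | $\delta^{-2}\log M$ |
| Simplified, linear schedule | $(\sqrt d\log M/N)^{1/3}$ | $\sqrt d\,\delta^{-3}\log M$ |
| Simplified, comparable variances | $(d\log M/N)^{1/4}$ | $d\,\delta^{-4}\log M$ |

The last row includes the schedules of [15, Corollary 1]. In our lower bound every candidate is the exact score of a probability density, so maximum likelihood over the same densities achieves the first row. Early stopping, extra steps and other samplers cannot recover the loss.

### Related work

Convergence bounds for the sampler [1, 2, 14] take the score error as given. Conforti, Durmus and Gentiloni Silveri [4] dispense with early stopping under finite Fisher information. Jiao, Zhou and Li [9] use the noise-prediction error, but with early stopping and geometric schedules, for which it controls the likelihood-weighted error up to a logarithm. Giapitzakis et al. [5] study the dependence on the horizon, with a two-point lower bound, when the score error is bounded uniformly in time.

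Gupta et al. [7] bound the sample complexity of training over finite classes and neural networks. The closest upper bound to ours is that of Kumar, Nagaraj and Sarkar [12]. It is nearly dimension-free for likelihood weighting, under Lipschitz and hypercontractivity assumptions. Chewi et al. [3] prove that this weighting is asymptotically efficient in parametric models. The relation between weights and likelihood is developed by Song et al. [17] and Kingma and Gao [10].

The closest lower bounds are those of Koehler, Heckett and Risteski [11], who show that score matching without added noise can be far less efficient than maximum likelihood. We know of no earlier polynomial separation between the simplified objective and likelihood weighting in the present setting.

### Contributions

- A lower bound for loss weights that decay at most polynomially at low noise, valid for every sampler and every number of steps (Theorem 1).
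- An upper bound for the DDPM sampler that matches it on sufficiently long and fine power-law schedules, with no logarithmic gap (Theorem 2 and Corollary 1).
- The sharp form of the score term of [15] for the simplified objective (Proposition 1).

### Organization of the paper

Section 2 states the results and derives them from six lemmas, which are proved in Section 3.

## 2 Main results

### 2.1 Notation

We write $\gamma$ for the standard Gaussian law in any dimension, $\phi$ for its density, and $Z$ for a standard Gaussian vector independent of everything else. As in [15], $D_{TV}(\mu,\nu)=\int|d\mu-d\nu|\in[0,2]$. We use the standard inequalities
$$D_{TV}(\mu,\nu)^2\le2D_{KL}(\mu\|\nu),\qquad \int\big(\sqrt{d\mu}-\sqrt{d\nu}\big)^2\le D_{KL}(\mu\|\nu)$$
(see [18, Chapter 2]). Throughout, $d\ge2$. The positive constants $c,C$ depend only on the constants $c_0,c_1,c_2,\kappa$ introduced below, and $\asymp$ means equality up to such constants.

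### 2.2 Results

Fix $\alpha_1,\dots,\alpha_n\in(0,1)$, and put
$$\beta_i=1-\alpha_i,\quad \bar\alpha_i=\prod_{k\le i}\alpha_k,\quad m_i=\sqrt{\bar\alpha_i},\quad v_i=1-\bar\alpha_i,\quad T=-\log\bar\alpha_n .$$
The forward chain starts from the data law, $\mathbf x_0\sim\mu$, and follows $\mathbf x_i=\sqrt{\alpha_i}\,\mathbf x_{i-1}+\sqrt{\beta_i}\,Z_i$ with independent standard Gaussian $Z_i$. Let $p_i$ be the density of $\mathbf x_i$. The exact score is $s^\mu=(\nabla\log p_i)_{i=1}^n$.

For a score estimate $s=(s_i)_{i=1}^n$, the sampler of [15] is
$$\mathbf x^*_{i-1}=\alpha_i^{-1/2}\big(\mathbf x_i^*+\beta_is_i(\mathbf x_i^*)+\sqrt{\beta_i}\,\xi_i\big),\qquad i=n,\dots,1,\tag{1}$$
where $\mathbf x_n^*,\xi_1,\dots,\xi_n$ are independent with law $\gamma$. Denote the law of $\mathbf x_0^*$ by $\mu_s^*$.

Fix $c_0\ge2$, $c_1\ge6$ and $c_2\ge4$. We assume the following about the data and the score estimates.

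**(H1′)** The density $p_0$ is positive and locally Lipschitz, and $\mathbb E|\mathbf x_0|^2+\mathbb E|\nabla\log p_0(\mathbf x_0)|^2\le c_2d$.

**(H2)** Each $s_i$ is Borel measurable and $|s_i(x)|\le c_0/\sqrt{\bar\alpha_i}+c_1|x|/\bar\alpha_i$.

Condition (H2) is that of [15]. Condition (H1′) covers the densities proportional to $e^{-x^\top Qx/2-U(x)}$ treated there, when $\|Q\|$ and the Lipschitz constant of $U$ are bounded and the second moment is $O(d)$.

Given weights $w_i>0$, the loss of $s$ at a data point $x$ is
$$\ell_s(x)=\sum_{i=1}^nw_i\beta_i\,\mathbb E\Big|s_i(m_ix+\sqrt{v_i}Z)+\frac Z{\sqrt{v_i}}\Big|^2.\tag{2}$$
Likelihood weighting is $w_i=1$. The noise predictor is $-\sqrt{v_i}\,s_i$, so the simplified objective corresponds to $w_i\propto v_i/\beta_i$. The excess loss is
$$\mathcal E(s)=\sum_{i=1}^nw_i\beta_i\,\mathbb E|s_i(\mathbf x_i)-s_i^\mu(\mathbf x_i)|^2 .$$
Let $X^1,\dots,X^N$ be independent with law $\mu$. For a finite class $\mathcal S$, the *trained score* $\hat s$ minimizes $\sum_j\ell_s(X^j)$ over $s\in\mathcal S$. Ties are broken by a fixed ordering.

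Multiplying all weights by a constant does not change $\hat s$. We normalize them as follows.

**(H3)** There are $\kappa\ge1$ and a continuous nondecreasing function $w:(0,1]\to(0,1]$, with $w(v')\le(v'/v)^\kappa w(v)$ for $v\le v'$, such that
$$w_i\le w(v_i)\ \text{ for all } i,\qquad W:=\sum_{i=1}^nw_i\beta_i\bar\alpha_i\ge1/\kappa .$$

The upper bounds need one more condition.

**(H4)** $\beta_i\le1/2$ for all $i$, and $w_i\ge w(v_i)/\kappa$ whenever $v_i\le1/2$.

The rate is governed by
$$\omega(\varepsilon)=\sup\big\{\delta\in(0,1]:\ \delta^2\,w(\delta^2/d)\le\varepsilon\big\},\qquad\omega(0)=0.$$
For $w(v)=v^\rho$ this equals $\min\{1,(d^\rho\varepsilon)^{1/(2+2\rho)}\}$. We also put
$$R^2=d\bar\alpha_n+d(1+T)\max_i\beta_i,\qquad w_*=\min\{w_i:v_i>1/2\},$$
with $w_*=1$ if there is no such index. The quantity $R$ collects the initialization and discretization errors.

**Theorem 1.** *Assume (H3). There is $C_0$, depending only on $\kappa$, such that the following holds whenever*
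$$4\le M\le e^N,\qquad\text{and}\qquad \log_2M\le d\ \text{ or }\ d\ge C_0\log N.\tag{3}$$
*There is a class $\mathcal S$ of at most $M$ exact scores of probability densities, all satisfying (H2). It contains the scores of two laws $\mu_0=\gamma$ and $\mu_1$ that satisfy (H1′), and it has the following properties.*

*(i) For every map $\Psi$ from $\mathcal S$ to probability laws on $\mathbb R^d$,*
$$\max_{\mu\in\{\mu_0,\mu_1\}}\mathbb E_\mu\,D_{TV}\big(\mu,\Psi(\hat s)\big)\ge c\,\omega\Big(\frac{\log M}N\Big).$$

*(ii) If $\mu=\gamma$ and all $\beta_i\le1/2$, then with probability at least $1/2$,*
$$D_{TV}(\gamma,\mu^*_{\hat s})\ge c\,\omega\Big(\frac{\log M}N\Big)-CR .$$

In (i), $\Psi(s)$ is the output law of an arbitrary sampler that is given $s$. The sampler may know $\mathcal S$, $\mu_0$ and $\mu_1$.

**Theorem 2.** *Assume (H1′), (H3) and (H4). Let $\mathcal S$ have at most $M$ elements, all satisfying (H2), and put*
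$$\bar\varepsilon=\min_{s\in\mathcal S}\mathcal E(s)+\frac{\log M}N+R^2 .$$
*Then*
$$\mathbb E\,D_{TV}(\mu,\mu^*_{\hat s})\le C\,\omega(\bar\varepsilon)+C\sqrt{\bar\varepsilon/w_*}.$$

To compare the two bounds, define
$$\mathfrak R=\sup_{\mathcal S}\inf_\Psi\sup_\mu\mathbb E_\mu D_{TV}(\mu,\Psi(\hat s)),\qquad \mathfrak R^*=\sup_{\mathcal S}\sup_\mu\mathbb E_\mu D_{TV}(\mu,\mu^*_{\hat s}).$$
Here $\mathcal S$ ranges over classes of at most $M$ elements satisfying (H2), and $\mu$ over laws satisfying (H1′) with $s^\mu\in\mathcal S$.

**Corollary 1.** *Use the simplified objective. Let $\rho\in(0,1]$ and $K\ge1$, and suppose that $T\ge1$, that all $\beta_i\le1/2$, and that*
$$\frac1K\,\frac Tn\Big(\frac in\Big)^{1/\rho-1}\le\beta_i\le K\,\frac Tn\Big(\frac in\Big)^{1/\rho-1},\qquad i=1,\dots,n.\tag{4}$$
*If (3) holds and $\varepsilon:=\log M/N\le d^{-\rho}$, then*
$$\mathfrak R^*\ge\mathfrak R\ge c\,(d^\rho\varepsilon)^{1/(2+2\rho)} .$$
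*Suppose also that $T\ge\log(d/\varepsilon)$ and $n\ge dT^2/\varepsilon$, and, if $\rho<1$, that $T\le K\log(d/\varepsilon)$. Then*
$$\mathfrak R\asymp\mathfrak R^*\asymp\Big(\frac{d^\rho\log M}N\Big)^{1/(2+2\rho)}.$$
*The constants depend only on $c_0,c_1,c_2,K,\rho$.*

**Remark 1.** For large $n$, the schedules of [15, Corollary 1] satisfy (4) with $\rho=1$. The linear schedule of [8] satisfies it with $\rho=1/2$ and $K=10$.

The lower bound with $\rho=1/2$ also applies to the cosine schedule [16] without offset, $\bar\alpha_i=\cos^2(i\vartheta)$ with $\vartheta=\pi/(2n+2)$. Indeed, $\beta_i\ge\sin\vartheta\,\sin(i\vartheta)$. Hence $w_i=v_i\sin\vartheta/\beta_i$ satisfies $w_i\le\sqrt{v_i}$ and $W=(n+1)\sin\vartheta/8\ge1/8$.

The next result concerns a single score estimate, as in [15].

**Proposition 1.** *Assume (H3) and (H4). Under (H1′) and (H2),*
$$D_{TV}(\mu,\mu_s^*)\le C\Big(\omega(\mathcal E(s))+\sqrt{\mathcal E(s)/w_*}+R\Big).$$
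*Conversely, for $\mu=\gamma$ and every $\varepsilon>0$ there is an $s$ satisfying (H2) with $\mathcal E(s)\le\varepsilon$ and $D_{TV}(\gamma,\mu_s^*)\ge c\,\omega(\varepsilon)-CR$.*

**Remark 2.** The excess value of the simplified objective is $L_{\rm simple}=n^{-1}\sum_iv_i\mathbb E|s_i(\mathbf x_i)-s_i^\mu(\mathbf x_i)|^2$, which is at most $L$. For the schedules of Corollary 1 with $\rho=1$, its proof shows that $\mathcal E\asymp TL_{\rm simple}$ and $w_*\ge c$. Therefore
$$D_{TV}(\mu,\mu_s^*)\le C\sqrt{d\bar\alpha_n+\sqrt{d\,T\,L_{\rm simple}}+dT^2/n}\,.$$
This has the shape of [15, Theorem 1]. By the converse part, the order of the middle term cannot be improved.

**Remark 3.** Our law $\mu_1$ has a score of linear growth, but it is not a log-Lipschitz perturbation of $\gamma$ with a dimension-free constant. To stay inside the data class of [15], take $\chi\equiv1$ and $\tau=\delta^2$ in Lemma 3. The same proof then gives Theorem 1(i) with $d$ replaced by $1$ in $\omega$. For the sampler (1), part (ii) gives the full dimension factor already for Gaussian data.

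**Remark 4.** The upper bounds need the noise in the last step of (1). Suppose it is omitted, as in [8]. Take $\mu=\gamma$, and alter the exact $s_1$ so that $x+\beta_1s_1(x)$ is rounded to $h\mathbb Z^d$. As $h\to0$, (H2) holds and $\mathcal E(s)\to0$. Yet the output is discrete, so $D_{TV}=2$. Thus the two variants identified in [15, Section 2.2] behave differently in total variation. The rounding idea comes from an example for the probability flow sampler in [13]. Theorem 1(i) covers both variants.

**Remark 5.** These are worst-case results. The class in Theorem 1 depends on $N$, and we make no claim about a particular network architecture. When both alternatives in (3) fail, Theorem 1 applies with $M$ replaced by $2^d$, and we do not determine the exact dependence on $M$.

### 2.3 Proof sketch

The lower bound combines two perturbations of $\gamma$ on disjoint blocks of coordinates. The first is a fast oscillation, which is large in total variation but disappears at low noise levels and so costs little loss. The second is a family of smooth decoys, one of which fits the sample by chance. Every decoy comes attached to the oscillation, and the chance gain exceeds the cost.

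We state the lemmas here and deduce the results from them in full.

Let $P$ be the law of $(\mathbf x_i)_{i=0}^n$, let $P_s$ be the law of $(\mathbf x_i^*)_{i=0}^n$, and put $P^*=P_{s^\mu}$. On the space of paths $(x_0,\dots,x_n)$ define
$$D_i=\frac{x_i-\sqrt{\alpha_i}\,x_{i-1}}{\sqrt{\beta_i}}+\sqrt{\beta_i}\,s_i^\mu(x_i),\qquad b_i=s_i(x_i)-s_i^\mu(x_i),$$
$$A_s=\sum_iw_i\beta_i|b_i|^2,\qquad B_s=\sum_iw_i\sqrt{\beta_i}\,b_i^\top D_i,\qquad G_s=\sum_i\beta_i|b_i|^2 .$$
We write $\mathbb E$ and $\mathbb E^*$ for expectations of path functionals under $P$ and $P^*$. Under $P^*$ we have $D_i=-\xi_i$, which is independent of $(x_i,\dots,x_n)$. Comparing Gaussian transition densities gives
$$\frac{dP_s}{dP^*}=\exp\Big(-\sum_i\sqrt{\beta_i}\,b_i^\top D_i-\frac12G_s\Big).\tag{5}$$
Conditions (H1′), (H2) and (H3) are in force in the lemmas.

**Lemma 1.** *We have $\mathbb E[D_i\mid x_i,\dots,x_n]=0$ and*
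$$\ell_s(x_0)-\ell_{s^\mu}(x_0)=\mathbb E[A_s+2B_s\mid x_0].$$
*If $1/2\le d\mu/d\gamma\le3/2$, then*
$$\mathbb E\Big|\frac1N\sum_{j=1}^N(\ell_s-\ell_{s^\mu})(X^j)\Big|\le\mathcal E(s)+4\sqrt{\mathcal E(s)/N}.$$

**Lemma 2.** *We have $\mathbb E|s_i^\mu(\mathbf x_i)|^2\le Cd$. If all $\beta_i\le1/2$, then $D_{KL}(P\|P^*)\le CR^2$.*

A martingale decomposition along the reversed chain is also used in [12]. Lemma 2 is a discrete counterpart of the Fisher information argument of [4].

Next, split $x=(t,u,y)\in\mathbb R\times\mathbb R^{d'-1}\times\mathbb R^{d''}$, where $d''=\lfloor d/2\rfloor$ and $d'=d-d''$. When $d'=1$ we read $u=0$.

**Lemma 3.** *Let $0<\delta\le1$, $0<a\le1/6$ and $\tau=\delta^2/d$. Let $q$ be the law on $\mathbb R^{d'}$ given by*
$$\frac{dq}{d\gamma}(t,u)=1+a\delta\sin\Big(\frac t{\sqrt\tau}\Big)\chi(u),\qquad\chi(u)=\min\Big\{1,\frac{1+|u|}{\sqrt d}\Big\}.$$
*Put $\mu_0=\gamma$ and $\mu_1=q\otimes\gamma$. Both satisfy (H1′), and*
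$$D_{TV}(\mu_0,\mu_1)\ge a\delta/40,\qquad|s_i^{\mu_1}(x)+x|\le1+|x|,$$
$$\sum_iw_i\beta_i\sup_x|s_i^{\mu_1}(x)-s_i^{\mu_0}(x)|^2\le Ca^2\delta^2w(\delta^2/d).$$

For a law $\nu$ on $\mathbb R^{d''}$, let $\Gamma_\nu=\ell_{s^\nu}-\ell_{s^\gamma}$, with the loss (2) taken in dimension $d''$.

**Lemma 4.** *Assume (3) with $C_0$ sufficiently large. There is a family $\mathcal V$ of at most $M-2$ Gaussian mixtures on $\mathbb R^{d''}$, each satisfying $|s_i^\nu(y)+y|\le1+4|y|$, such that for independent $Y^1,\dots,Y^N\sim\gamma$,*
$$\mathbb P\Big(\min_{\nu\in\mathcal V}\frac1N\sum_{j=1}^N\Gamma_\nu(Y^j)\le-c_3\frac{\log M}N\Big)\ge\frac56 .$$
*Here $c_3>0$ depends only on $\kappa$.*

*Proof of Theorem 1.* Step (i). Put $\varepsilon=\log M/N$. Apply Lemma 3 with $\delta=\omega(\varepsilon)$ and a constant $a$ to be chosen, and set
$$\mathcal S=\{s^{\mu_0},s^{\mu_1}\}\cup\{s^{q\otimes\nu}:\nu\in\mathcal V\}.$$
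By Lemmas 3 and 4, every element satisfies $|s_i(x)|\le2+6|x|$, and hence (H2). The loss of a product law is additive over the two blocks, so
$$\ell_{s^{q\otimes\nu}}(x)=\ell_{s^{\mu_1}}(x)+\Gamma_\nu(y).\tag{6}$$

Step (ii). Let $\Delta=N^{-1}\sum_j(\ell_{s^{\mu_0}}-\ell_{s^{\mu_1}})(X^j)$. Under either of the two data laws, the score of the other has excess loss at most $Ca^2\varepsilon$, by Lemma 3. Since $1/N\le\varepsilon$, Lemma 1 gives $\mathbb E|\Delta|\le Ca\varepsilon$ in both cases. Fix $a$ so small that $\mathbb P(|\Delta|\ge c_3\varepsilon)\le1/6$ under both laws.

Step (iii). Couple a sample from $\mu_0$ and a sample from $\mu_1$ so that they have the same last blocks $Y^1,\dots,Y^N$. With probability at least $1/2$, the event of Lemma 4 occurs and $|\Delta|<c_3\varepsilon$ for both samples.

On this event, (6) shows that for both samples the minimizers are exactly the $s^{q\otimes\nu}$ for which $\nu$ minimizes $\sum_j\Gamma_\nu(Y^j)$. The two samples therefore give the same $\hat s$. By the triangle inequality,
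$$\sum_{k=0}^1\mathbb E_{\mu_k}D_{TV}(\mu_k,\Psi(\hat s))\ge\tfrac12D_{TV}(\mu_0,\mu_1)\ge a\,\omega(\varepsilon)/80 .$$
This proves part (i).

Step (iv). When (1) is run with $s^{q\otimes\nu}$, its first $d'$ coordinates evolve exactly as they do with $s^{\mu_1}$. By Lemma 2 applied to $\mu_1$, their final law is within $CR$ of $q$. On the event of Step (iii), it follows that $D_{TV}(\gamma,\mu^*_{\hat s})\ge a\omega(\varepsilon)/40-CR$. □

The upper bound uses two more lemmas. They involve truncated errors, because a sample cannot detect large errors on rare paths. The first adapts the exponential moment method for maximum likelihood [19]. The second is a stopping argument in the spirit of [7].

**Lemma 5.** *Put $\Phi(s)=\mathbb E^*[A_s\wedge1]$. If $|\mathcal S|\le M$ and $D_{KL}(P\|P^*)<\infty$, then*
$$\mathbb E\,\Phi(\hat s)\le4\min_{s\in\mathcal S}\mathcal E(s)+32\frac{\log M}N+32D_{KL}(P\|P^*).$$

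**Lemma 6.** *We have $D_{TV}(P^*,P_s)\le3\sqrt{\mathbb E^*[G_s\wedge1]}$.*

*Proof of Theorem 2.* Step (i). Let $0<\tau\le1/2$. Write $G_s=G'+G''$, where $G'$ contains the terms with $v_i\le\tau$. For these indices $\bar\alpha_i\ge1/2$, so (H1′), (H2) and Lemma 2 give $\mathbb E|b_i|^2\le Cd$. Their $\beta_i$ sum to at most $-\log(1-\tau)\le2\tau$. Using (H4) for the remaining indices, we get
$$\mathbb EG'\le Cd\tau,\qquad G''\le\Big(\frac\kappa{w(\tau)}+\frac1{w_*}\Big)A_s.\tag{7}$$
Since $dP^*\le2\,dP+2(\sqrt{dP}-\sqrt{dP^*})^2$, Lemma 2 yields $\mathbb E^*[G'\wedge1]\le Cd\tau+CR^2$. Hence
$$\mathbb E^*[G_s\wedge1]\le Cd\tau+CR^2+\Big(\frac\kappa{w(\tau)}+\frac1{w_*}\Big)\Phi(s).$$

Step (ii). We may assume $\delta:=\omega(\bar\varepsilon)<1$. Take $\tau=\delta^2/d$, so that $\bar\varepsilon/w(\tau)=\delta^2$ and $R^2\le\bar\varepsilon\le\delta^2$. Lemmas 2, 5 and 6 and Jensen's inequality give
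$$\mathbb E\,D_{TV}(\mu,\mu^*_{\hat s})\le D_{TV}(P,P^*)+\mathbb E\,D_{TV}(P^*,P_{\hat s})\le C\sqrt{\delta^2+\bar\varepsilon/w_*}.\qquad\square$$

*Proof of Proposition 1.* By (5) and Lemma 1,
$$D_{KL}(P\|P_s)=D_{KL}(P\|P^*)+\tfrac12\mathbb EG_s .$$
If $0<\omega(\mathcal E(s))<1$, apply Lemma 2, (7) with $\tau=\omega(\mathcal E(s))^2/d$, and Pinsker's inequality. If $\mathcal E(s)=0$, then $G_s=0$ almost surely. If $\omega(\mathcal E(s))=1$, the bound is trivial.

For the converse, take $s=s^{\mu_1}$ from Lemma 3, with $\delta=\omega(\varepsilon)$ and $a$ so small that $\mathcal E(s)\le\varepsilon$. Lemma 2 gives $D_{TV}(\mu_1,\mu_s^*)\le CR$, and the triangle inequality completes the proof. □

*Proof of Corollary 1.* Put $T_i=-\log\bar\alpha_i$. Summing (4) gives $T_i\asymp T(i/n)^{1/\rho}$, whence $\beta_i\asymp T^\rho T_i^{1-\rho}/n$. Also $v_i\asymp\min\{1,T_i\}$. Normalize the simplified objective by
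$$w_i=c\,\frac{T^\rho}n\,\frac{v_i}{\beta_i}\asymp\min\{T_i^\rho,T_i^{\rho-1}\},$$
with $c$ so small that $w_i\le v_i^\rho$. Then $w_i\asymp v_i^\rho$ for $T_i\le2$, and $w_*\ge cT^{\rho-1}$.

Let $j$ be the first index with $T_j\ge1$. Then $T_j\le2$ and $v_j\ge1/2$. Since $\beta_i\bar\alpha_i=\alpha_i(v_i-v_{i-1})$,
$$W\ge c\sum_{i\le j}v_i^\rho(v_i-v_{i-1})\ge c\int_0^{1/2}v^\rho\,dv .$$
Thus (H3) and (H4) hold with $w(v)=v^\rho$, and Theorem 1 gives the lower bound.

The additional assumptions imply $R^2\le C\varepsilon$ and $T^{1-\rho}\le C(d/\varepsilon)^{\rho/(1+\rho)}$. The second inequality gives $\varepsilon/w_*\le C\omega(\varepsilon)^2$, so Theorem 2 yields the upper bound. □

## 3 Proofs of the lemmas

Differentiating the Gaussian convolutions that define $p_i$ gives
$$\nabla\log p_i(\mathbf x_i)=\frac{\mathbb E[\nabla\log p_{i-1}(\mathbf x_{i-1})\mid\mathbf x_i]}{\sqrt{\alpha_i}}=-\frac{\mathbb E[Z_i\mid\mathbf x_i]}{\sqrt{\beta_i}}=-\frac{\mathbb E[\mathbf x_i-m_i\mathbf x_0\mid\mathbf x_i]}{v_i}.\tag{8}$$
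For $i=1$ the first identity uses $\nabla p_0\in L^1$, which follows from (H1′). Also, since $\beta_i\bar\alpha_i\le v_i-v_{i-1}$,
$$\sum_i\beta_i\bar\alpha_i\,g(v_i)\le\int_0^1g(v)\,dv\qquad\text{for every nonincreasing }g\ge0.\tag{9}$$

*Proof of Lemma 1.* By (8), $D_i=Z_i-\mathbb E[Z_i\mid\mathbf x_i]$ under $P$. The reversed chain is Markov, so the first claim follows.

Put $\bar Z_i=(\mathbf x_i-m_i\mathbf x_0)/\sqrt{v_i}$. The vectors $Z_i$ and $\bar Z_i$ are standard, jointly Gaussian and independent of $\mathbf x_0$, with cross-covariance $\sqrt{\beta_i/v_i}\,I$. Hence
$$\mathbb E[D_i\mid\mathbf x_0,\mathbf x_i]=\sqrt{\beta_i}\,\big(s_i^\mu(\mathbf x_i)+\bar Z_i/\sqrt{v_i}\big).$$
Expanding the square in (2) around $s_i^\mu$ gives the stated representation.

Now let $1/2\le d\mu/d\gamma\le3/2$. The conditional law of $Z_i$ given $\mathbf x_i$ is then at most three times the corresponding law for Gaussian data, whose covariance is $\alpha_iI$. Thus $\operatorname{Cov}(Z_i\mid\mathbf x_i)\le3I$. The terms of $B_s$ are orthogonal and $w_i\le1$, so $\mathbb EB_s^2\le3\mathcal E(s)$.

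The sample average of $\mathbb E[A_s\mid x_0]$ is nonnegative and has mean $\mathcal E(s)$. The sample average of $2\mathbb E[B_s\mid x_0]$ is centered and has variance at most $12\mathcal E(s)/N$. These two facts give the last claim. □

*Proof of Lemma 2.* Let $J_i=\mathbb E|\nabla\log p_i(\mathbf x_i)|^2$. By (8) and Jensen's inequality, $\bar\alpha_iJ_i\le J_0$ and $v_iJ_i\le d$. Adding these gives $J_i\le J_0+d$.

We use the Gaussian logarithmic Sobolev inequality [6]: if $\pi$ has a positive locally Lipschitz density $f$ with respect to $\mathcal N(\theta,I)$, then
$$D_{KL}(\pi\|\mathcal N(\theta,I))\le\frac12\int|\nabla\log f|^2d\pi .$$

Given $x_i$, consider the variable $z=(x_i-\sqrt{\alpha_i}x_{i-1})/\sqrt{\beta_i}$. Under $P$ its density is proportional to $\phi(z)\,p_{i-1}((x_i-\sqrt{\beta_i}z)/\sqrt{\alpha_i})$. Under $P^*$ its law is $\mathcal N(-\sqrt{\beta_i}s_i^\mu(x_i),I)$. The logarithm of the ratio has gradient
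$$\sqrt{\beta_i}\,\big(s_i^\mu(x_i)-\alpha_i^{-1/2}\nabla\log p_{i-1}(x_{i-1})\big).$$
By (8), the expected conditional relative entropy of step $i$ is therefore at most $\frac12\beta_i(J_{i-1}/\alpha_i-J_i)$. The brackets are nonnegative, and
$$\sum_i\Big(\frac{J_{i-1}}{\alpha_i}-J_i\Big)\le J_0+\sum_i\frac{\beta_i}{\alpha_i}J_{i-1}\le Cd(1+T).$$

Finally, (8) gives $\nabla\log p_n(\mathbf x_n)+\mathbf x_n=m_n\mathbb E[\nabla\log p_0(\mathbf x_0)+\mathbf x_0\mid\mathbf x_n]$. The logarithmic Sobolev inequality then yields $D_{KL}(p_n\|\gamma)\le c_2d\bar\alpha_n$. The chain rule for relative entropy completes the proof. □

*Proof of Lemma 3.* Step (i). The perturbation is odd in $t$, so $q$ is a probability law and $\mu_1$ has second moment $d$.

Under $\gamma$, the variable $1+|u|^2$ has mean $d'\ge d/2$ and second moment at most $2d'^2$. By the Paley–Zygmund inequality it is at least $d/4$ with probability at least $1/8$. Hence $\int\chi\,d\gamma\ge1/16$. Using $|\sin|\ge\sin^2$, we obtain
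$$D_{TV}(\mu_0,\mu_1)\ge a\delta\cdot\frac{1-e^{-2/\tau}}2\cdot\frac1{16}\ge\frac{a\delta}{40}.$$

Step (ii). The forward kernel is reversible with respect to $\gamma$. So the $i$-th forward marginal of $q$ has density, relative to $\gamma$,
$$f_i(t,u)=1+a\delta\,e^{-v_i/(2\tau)}\sin\Big(\frac{m_it}{\sqrt\tau}\Big)\chi_i(u),\qquad\chi_i(u)=\mathbb E\chi(m_iu+\sqrt{v_i}Z).$$
We have $f_i\ge1/2$, $|\nabla\chi_i|\le m_i/\sqrt d$, and
$$0\le\chi_i(u)\le\min\Big\{1,\frac{1+|u|}{\sqrt d}+\sqrt{v_i}\Big\}.$$
Since $\delta=\sqrt{d\tau}$, it follows that
$$|s_i^{\mu_1}(x)+x|=|\nabla\log f_i|\le2a\,m_i\,e^{-v_i/(2\tau)}\big(\sqrt d\,\chi_i(u)+\sqrt\tau\big).\tag{10}$$
For $i=0$ this holds almost everywhere.

Because $\sqrt{dv}\,e^{-v/(2\tau)}\le\sqrt{d\tau}\le1$, the right side of (10) is at most $2a(3+|u|)\le1+|x|$. It is also at most $4a\sqrt d\,m_ie^{-v_i/(2\tau)}$. For $i=0$ the latter bound gives $J_0\le2d+32a^2d\le3d$, so (H1′) holds.

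Step (iii). By (H3), $w_i\le w(\tau)(1+v_i/\tau)^\kappa\le Cw(\tau)e^{v_i/(2\tau)}$. Together with (9), this gives
$$\sum_iw_i\beta_i\sup|\nabla\log f_i|^2\le Ca^2d\,w(\tau)\sum_i\beta_i\bar\alpha_ie^{-v_i/(2\tau)}\le Ca^2d\tau\,w(\tau).\qquad\square$$

*Proof of Lemma 4.* Step (i). For a finite mixture $\nu=\sum_l\lambda_l\mathcal N(\theta_l,I)$ we have $s_i^\nu(y)=-y+m_i\bar\theta_i(y)$, where
$$\bar\theta_i(y)=\sum_l\pi_l\theta_l,\qquad\pi_l\propto\lambda_l\exp\big(m_i\theta_l^\top y-\bar\alpha_i|\theta_l|^2/2\big),\qquad\sum_l\pi_l=1 .$$
Substituting in (2) gives
$$\Gamma_\nu(y)=\sum_iw_i\beta_i\bar\alpha_i\,\mathbb E\Big[|\bar\theta_i|^2-2\bar\theta_i^\top\Big(y-\frac{m_iZ}{\sqrt{v_i}}\Big)\Big],\tag{11}$$
with $\bar\theta_i$ evaluated at $m_iy+\sqrt{v_i}Z$. In particular,
$$\Gamma_{\mathcal N(\theta,I)}(y)=W(|\theta|^2-2\theta^\top y).\tag{12}$$
Put $k_0=\min\{N,\lfloor\log_2(M-2)\rfloor\}$. By (3), $k_0\ge\frac14\log M$.

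Step (ii). Suppose $k_0\le d$, and let $k=\min\{k_0,d''\}\ge k_0/3$. Let $\mathcal V$ consist of the $2^k$ laws $\mathcal N(\theta,I)$, where the first $k$ coordinates of $\theta$ are $\pm1/(20\sqrt N)$ and the others vanish. The growth bound holds because $|\theta|\le1$.

With $\zeta=N^{-1/2}\sum_jY^j\sim\gamma$, (12) gives
$$\min_{\nu\in\mathcal V}\sum_j\Gamma_\nu(Y^j)=W\Big(\frac k{400}-\frac1{10}\sum_{l\le k}|\zeta_l|\Big).$$
If $\sum_{l\le k}|\zeta_l|<k/20$, then at least half of these coordinates lie in $[-1/10,1/10]$. Each does so with probability below $0.08$, so by Markov's inequality this event has probability below $1/6$. Outside it the minimum is at most $-Wk/400$, as required.

Step (iii). Suppose $k_0>d$. Then $d\ge C_0\log N$ by (3). In this case the decoys memorize part of the sample.

Put $\eta=1/(2000\kappa)$ and $k=\lceil C_1\log N\rceil$, where $C_1=C_1(\kappa)$ is so large that
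$$\frac{64}{\eta k}+\frac{2N^2}{\eta^2}e^{-\eta k/8}\le\eta^2\qquad\text{for all }N\ge2.\tag{13}$$
Choose $C_0$ so that $k\le d''$. Let $r=\lfloor k_0/k\rfloor$, so that $1\le r\le N$ and $rk\ge k_0/2$. With $\lambda=\eta^2/N^2$, let $\mathcal V$ consist of the laws
$$\nu=\frac1{1+r\lambda}\Big(\gamma+\lambda\sum_{l=1}^r\mathcal N(\theta_l,I)\Big),\qquad\theta_l\in\{-1,1\}^k\times\{0\}^{d''-k}.$$
There are at most $2^{rk}\le M-2$ of them. They satisfy
$$m_i|\bar\theta_i(y)|\le m_i\sqrt k\,\min\big\{1,\ e^{m_i\sqrt k|y|-m_i^2k/2}\big\}.$$
This is at most $4|y|$ if $|y|\ge m_i\sqrt k/4$. Otherwise it is at most $m_i\sqrt k\,e^{-m_i^2k/4}\le1$. This proves the growth bound.

Step (iv). Only the first $k$ coordinates enter (11), so we now regard $Y^j$, $Z$ and $\theta_l$ as vectors in $\mathbb R^k$. Select $\nu$ by taking $\theta_l=\operatorname{sgn}(Y^l)$ coordinatewise for $l\le r$. Put $\theta_j=0$ for $r<j\le N$, and define
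$$E_j=\big|\Gamma_\nu(Y^j)-W(|\theta_j|^2-2\theta_j^\top Y^j)\big| .$$
We have $|\bar\theta_i|,|\theta_j|\le\sqrt k$ and $\mathbb E|Y^j-m_iZ/\sqrt{v_i}|^2=k/v_i$. By (11), (12) and the Cauchy–Schwarz inequality,
$$\mathbb EE_j\le4\sqrt k\sum_i\frac{\beta_i\bar\alpha_i}{\sqrt{v_i}}\Big(\mathbb E\big|\bar\theta_i(m_iY^j+\sqrt{v_i}Z)-\theta_j\big|^2\Big)^{1/2}.\tag{14}$$
By (9), $\sum_i\beta_i\bar\alpha_i/\sqrt{v_i}\le2$. The indices with $\bar\alpha_i<\eta$ contribute at most $3\eta$ to this sum. Indeed, they have $v_i\ge1/2$, the first of them has $\beta_i\bar\alpha_i\le\eta$, and the remaining $\beta_i\bar\alpha_i$ sum to at most $\eta$ by telescoping.

Fix $i$ and $j$, and for $l\le r$ put
$$U_l=m_i\theta_l^\top(m_iY^j+\sqrt{v_i}Z)-\bar\alpha_ik/2,\qquad\pi_l=\frac{\lambda e^{U_l}}{1+\lambda\sum_{l'\le r}e^{U_{l'}}}.$$
If $l\ne j$, then $\theta_l$ is independent of $(Y^j,Z)$, so $\mathbb Ee^{U_l}=1$.

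For $j>r$ this gives $\mathbb E|\bar\theta_i|^2\le k\,\mathbb E\sum_{l\le r}\pi_l\le kr\lambda$. By (14), $\sum_{j>r}\mathbb EE_j\le8\eta rk$.

For $j\le r$ we have $|\bar\theta_i-\theta_j|\le2\sqrt k\,(1-\pi_j)$ and
$$1-\pi_j\le Ve^{-U_j},\qquad V=\lambda^{-1}+\sum_{l\le r,\ l\ne j}e^{U_l},\qquad\mathbb EV\le2N^2/\eta^2 .$$
The variable $U_j$ has mean $(\sqrt{2/\pi}-1/2)\bar\alpha_ik\ge\bar\alpha_ik/4$ and variance at most $\bar\alpha_ik$. If $\bar\alpha_i\ge\eta$, Chebyshev's inequality and (13) give
$$\mathbb E(1-\pi_j)^2\le\mathbb P(U_j<\bar\alpha_ik/8)+e^{-\bar\alpha_ik/8}\,\mathbb EV\le\eta^2 .$$
For the other indices we use $1-\pi_j\le1$. Then (14) yields $\mathbb EE_j\le8k(2\eta+3\eta)=40\eta k$.

Step (v). The main term
$$W\sum_{j\le r}(|\theta_j|^2-2\theta_j^\top Y^j)=W\sum_{j\le r}\sum_{l\le k}\big(1-2|Y_l^j|\big)$$
has mean at most $-Wrk/2$. Since $W\le1$, its standard deviation is at most $2\sqrt{rk}$, which is at most $\eta rk$ by (13). Together with Step (iv), this shows that
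$$\mathbb E\Big(\sum_j\Gamma_\nu(Y^j)+\frac{Wrk}2\Big)_+\le49\,\eta rk .$$
By Markov's inequality, $\sum_j\Gamma_\nu(Y^j)\le-Wrk/4$ except with probability $196\eta\kappa<1/6$. Since $Wrk\ge\log M/(8\kappa)$, the lemma follows. □

*Proof of Lemma 5.* Under $P^*$, each $D_i$ is standard Gaussian given $(x_i,\dots,x_n)$. Successive conditioning and $w_i\le1$ give $\mathbb E^*e^{-B_s/2-A_s/8}\le1$. By the Cauchy–Schwarz inequality and $e^{-A/8}\le1-(A\wedge1)/16$,
$$\mathbb E^*e^{-(A_s+2B_s)/8}\le\big(\mathbb E^*e^{-A_s/8}\big)^{1/2}\le e^{-\Phi(s)/32}.$$
The laws $P$ and $P^*$ have positive densities. Let $\Lambda=\log(dP/dP^*)$, and put
$$F_s(x_0)=\tfrac18(\ell_s-\ell_{s^\mu})(x_0)+\mathbb E[\Lambda\mid x_0].$$
Lemma 1 and the conditional Jensen inequality yield
$$\mathbb Ee^{-F_s}\le\mathbb Ee^{-(A_s+2B_s)/8-\Lambda}=\mathbb E^*e^{-(A_s+2B_s)/8}\le e^{-\Phi(s)/32}.$$
By independence of the sample,
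$$\mathbb E\sum_{s\in\mathcal S}\exp\Big(\frac{N\Phi(s)}{32}-\sum_jF_s(X^j)\Big)\le M .$$
Keeping only the term $s=\hat s$ and applying Jensen's inequality, we obtain
$$\frac N{32}\,\mathbb E\,\Phi(\hat s)\le\log M+\mathbb E\sum_jF_{\hat s}(X^j).$$
The trained score also minimizes $\sum_jF_s(X^j)$. Hence the last expectation is at most $N\big(\mathcal E(s)/8+D_{KL}(P\|P^*)\big)$ for every $s\in\mathcal S$. □

*Proof of Lemma 6.* Let $g=\mathbb E^*[G_s\wedge1]$, and put
$$\tilde b_i=b_i\,\mathbf 1\Big\{\sum_{k\ge i}\beta_k|b_k|^2\le1\Big\}.$$
This is a function of $(x_i,\dots,x_n)$. So (5), with $\tilde b_i$ in place of $b_i$ in both terms of the exponent, defines a probability law $\tilde P$. We have
$$D_{KL}(P^*\|\tilde P)=\frac12\mathbb E^*\sum_i\beta_i|\tilde b_i|^2\le\frac g2,$$
and hence $D_{TV}(P^*,\tilde P)\le\sqrt g$. The densities of $\tilde P$ and $P_s$ agree on $\{G_s\le1\}$. Therefore
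$$D_{TV}(P^*,P_s)=2\int(dP^*-dP_s)_+\le2P^*(G_s>1)+D_{TV}(P^*,\tilde P)\le2g+\sqrt g\le3\sqrt g.\qquad\square$$
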